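\documentclass[aps,prx,onecolumn,notitlepage]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\EE}{\mathbb{E}\,}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\order}[1]{\mathcal{O}(#1)}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A short proof of Gaussian equivalence in the Hidden Manifold Model:\\
  three integrations by parts}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
  The analysis of learning in the hidden manifold model rests on the Gaussian
  Equivalence Property (GEP) of Goldt, M\'ezard, Krzakala and Zdeborov\'a: the
  local fields of student and teacher are asymptotically jointly Gaussian, with
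  an explicit covariance. The original derivation stops at fourth moments, and
  later proofs place further conditions on the non-linearity or the features.
  Here, we give an elementary proof for deterministic features and any
  square-integrable non-linearity. We integrate by parts three times, after
  which the interaction between different input components can be bounded in
  absolute value and only pair correlations are needed. The argument also shows
  exactly when the property is true. If the second Hermite coefficient of the
  non-linearity vanishes, the original hypotheses are more than enough.
  Otherwise, the property is equivalent to an explicit condition on finitely
  many quadratic forms. An example shows that the original balance condition,
  in its natural reading, does not imply this condition, so the original
  statement needs a correction in that case.
\end{abstract}

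\maketitle

\section{Introduction}

Solvable models of learning usually have inputs with independent components,
whereas real data are strongly correlated. The hidden manifold model of Goldt,
M\'ezard, Krzakala and Zdeborov\'a~\cite{GMKZ} narrows this gap. Its inputs are
obtained by passing a latent Gaussian vector through a linear map and a
component-wise non-linearity, and its labels depend on the latent vector alone.
The same structure appears in learning with random features~\cite{MM,Gerace}.

The model is tractable because of a central limit theorem, the Gaussian
Equivalence Property (Property~III.1 of Ref.~\cite{GMKZ}). The difficulty in
proving it is that each of the $N$ input components has a correlation of order
$N^{-1/2}$ with every other one. These correlations are not absolutely summable,
so a direct argument has to find cancellations among them. Their \emph{cubes},
however, have a vanishing sum. We arrange the proof so that the term which
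produces the Gaussian variance contains only cubes.

\subsection{Main results}

Our main contribution is a short proof of the GEP. We state the result in
Sec.~\ref{sec:gep} and prove it in Appendix~\ref{app:proof}. Its core,
Proposition~\ref{prop:core}, uses one-dimensional integration by parts, the
two-point formula for Hermite polynomials and H\"older's inequality. It needs no
combinatorics of moments, Stein equation, Poincar\'e inequality or fourth moment
theorem, and it invokes no other central limit theorem. The features may be
deterministic and the non-linearity may be discontinuous.

We obtain the GEP as an equivalence, so that it is proved in every instance of
the original setting in which it is true. This includes all odd non-linearities,
with no added hypothesis. For non-linearities with a quadratic Hermite
component, such as the ReLU, it can fail. In Sec.~\ref{sec:examples} we verify
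our criterion for orthogonal and random features, and exhibit a balanced model
whose local field has no Gaussian limit. These examples are not used in the
proof of the theorem.

\subsection{Further related work}

\paragraph*{Earlier proofs.} Ref.~\cite{GMKZ} computes moments up to order four
and leaves the higher ones open. Goldt, Loureiro, Reeves, Krzakala, M\'ezard and
Zdeborov\'a~\cite[Theorem~2]{GET} proved a quantitative version for thrice
differentiable non-linearities, and remarked that it extends to Lipschitz ones.
They compare the fields with the Gaussian of matching moments, through a bound
involving auxiliary matrices built from the features, and they point out the
special role of the second Hermite coefficient. Hu and Lu~\cite[Theorem~2]{HL}
used Stein's method to treat smooth odd non-linearities and nearly orthogonal
features. Later extensions~\cite{MS,Dandi} build on their argument.
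Refs.~\cite{GET,HL} give rates of convergence, and Ref.~\cite{GET} tolerates a
few strongly correlated features. Neither is part of the GEP, and we do not
pursue them.

\paragraph*{Partial Gaussian equivalence.} The idea of replacing only the higher
Hermite components by Gaussian noise, while keeping the low-order ones, appears
in the work of Wen, Hu, Lu, Fan and Misiakiewicz~\cite{Wen}. They study random
spherical features with $N$ of order $D^2$, adapt the Malliavin--Stein proof of
the fourth moment theorem~\cite{NP}, and show that the quadratic component can
destroy Gaussian equivalence in that regime.

\paragraph*{Repeated integration by parts.} The closest ancestor of our method
is the proof of Theorem~3.1 of Nourdin and Nualart~\cite{NN}, who integrate by
parts $q$ times to derive a differential equation for the characteristic
function of a multiple Skorohod integral; see also Ref.~\cite{HN}. We borrow
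this idea, though not their theorem. Our observation is that in the hidden
manifold model, with $q=3$ and a suitable dense class of non-linearities, each
resulting term has an immediate estimate. Reduction to a dense class through a
variance bound is standard in limit theorems of Breuer--Major
type~\cite{BM,BS}.

\subsection{Notation}

We write $|y|$ for the Euclidean norm of a vector, $\|y\|_p$ for its $\ell^p$
norm and $\|B\|$ for the operator norm of a matrix. The standard normal density
is $\gamma$, and $\langle\psi\rangle=\int\psi(u)\gamma(u)\,\mathrm{d}u$. Limits
are taken as $N\to\infty$. Bounds on the entries of arrays are uniform in the
indices. For two sequences of random vectors, $V_N\simeq V'_N$ means that
$\EE\varphi(V_N)-\EE\varphi(V'_N)\to0$ for every bounded continuous $\varphi$.

\section{The Hidden Manifold Model}
\label{sec:model}

Let $C$ be a standard Gaussian vector in $\RR^D$ and let $F\in\RR^{N\times D}$
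be a deterministic feature matrix. Set
\begin{equation}
  v_i=\frac{1}{\sqrt D}(F_{i1},\dots,F_{iD}),\qquad u_i=v_i\cdot C,\qquad
  U_{ij}=v_i\cdot v_j=\EE[u_iu_j].
\end{equation}
The input has components $f(u_i)$, where $f$ is a fixed measurable function with
$\langle f^2\rangle<\infty$. We use the coefficients
\begin{equation}
  a=\langle f\rangle,\qquad b=\langle uf\rangle,\qquad c=\langle f^2\rangle,
  \qquad d=\tfrac12\langle(u^2-1)f\rangle .
\end{equation}
Fix $K$ and $M$. Given deterministic student weights $w^1,\dots,w^K\in\RR^N$ and
teacher weights $\tilde w^1,\dots,\tilde w^M\in\RR^D$, the local fields are
\begin{equation}
  \lambda^k=\frac1{\sqrt N}\sum_iw_i^kf(u_i),\qquad
  \tilde\lambda^k=\frac1{\sqrt N}\sum_iw_i^k\big(f(u_i)-a\big),\qquad
  \nu^m=\frac1{\sqrt D}\sum_r\tilde w^m_rC_r .
\end{equation}
Following Ref.~\cite{GMKZ}, define
\begin{gather}
  S^{k_1\dots k_p}_{r_1\dots r_q}=\frac1{\sqrt N}\sum_i
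  w_i^{k_1}\cdots w_i^{k_p}F_{ir_1}\cdots F_{ir_q},\qquad
  W^{k\ell}=\frac1N\sum_iw_i^kw_i^\ell,\qquad
  \Sigma^{k\ell}=\frac1D\sum_rS_r^kS_r^\ell,\\
  Q^{k\ell}=(c-a^2-b^2)W^{k\ell}+b^2\Sigma^{k\ell},\qquad
  R^{km}=\frac bD\sum_rS^k_r\tilde w^m_r,\qquad
  T^{mn}=\frac1D\sum_r\tilde w^m_r\tilde w^n_r .
\end{gather}
The hypotheses of that paper are as follows.
\begin{description}
\item[(H1)] $D/N\to\delta\in(0,\infty)$, and the entries of $F$, $w^k$,
  $\tilde w^m$ and $\Sigma$ are $\order1$.
\item[(H2)] $U_{ii}=1$, and $U_{ij}=\order{D^{-1/2}}$ for $i\ne j$.
\item[(H3)] (Balance.) For each $p,q\ge1$,
  $S^{k_1\dots k_p}_{r_1\dots r_q}=\order1$, subject to a proviso on
  distinctness that we discuss in Sec.~\ref{sec:discussion}.
\end{description}
We use only two consequences of (H1) and (H2).
\begin{description}
\item[(A1)] $U_{ii}=1$, $\ \max_i\sum_jU_{ij}^2\le L$ for a constant $L$, and
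  $\varepsilon\equiv\max_{i\ne j}|U_{ij}|\to0$.
\item[(A2)] $W^{kk}$, $\Sigma^{kk}$ and $T^{mm}$ are $\order1$, and
  $\|w^k\|_\infty=o(\sqrt N)$.
\end{description}

\section{The Gaussian Equivalence Property}
\label{sec:gep}

\subsection{Statement of the theorem}

We say that \emph{the GEP holds} if
\begin{equation}
  \label{eq:gep}
  (\tilde\lambda,\nu)\simeq\mathcal N(0,\Phi),\qquad
  \Phi=\begin{pmatrix}Q&R\\R^\top&T\end{pmatrix},
\end{equation}
and the covariance matrix of $(\tilde\lambda,\nu)$ is $\Phi+o(1)$. The quadratic
component of $f$ enters through
\begin{equation}
  A^k=\frac1{\sqrt N}\sum_iw_i^kv_iv_i^\top=\frac1D\big(S^k_{rs}\big)_{r,s},
  \qquad
  \Delta^{k\ell}=\frac1N\sum_{i\ne j}w_i^kw_j^\ell U_{ij}^2
  =\tr(A^kA^\ell)-W^{k\ell}.
\end{equation}

\begin{theorem}[Gaussian Equivalence Property]
  \label{thm:gep}
  Assume (A1) and (A2). The local fields have means
  $\EE\lambda^k=aN^{-1/2}\sum_iw_i^k$ and $\EE\nu^m=0$, and covariances
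  \begin{equation}
    \label{eq:cov}
    \EE[\tilde\lambda^k\tilde\lambda^\ell]
    =Q^{k\ell}+2d^2\Delta^{k\ell}+\order\varepsilon,\qquad
    \EE[\tilde\lambda^k\nu^m]=R^{km},\qquad \EE[\nu^m\nu^n]=T^{mn}.
  \end{equation}
  If $d=0$, in particular if $f$ is odd, the GEP holds. If $d\ne0$, it holds if
  and only if
  \begin{equation}
    \label{eq:criterion}
    \|A^k\|\to0\quad\text{and}\quad\Delta^{k\ell}\to0
    \qquad\text{for all }k,\ell .
  \end{equation}
\end{theorem}

Appendix~\ref{app:proof} contains the proof.

\subsection{Discussion}
\label{sec:discussion}

\paragraph*{Why three integrations.} Write $f=a+bu+d(u^2-1)+g$. The polynomial
part of $f$ contributes a quadratic function of $C$, whose law is explicit. The
problem is to show that $Y=N^{-1/2}\sum_iw_ig(u_i)$ acts as independent Gaussian
noise. If we integrate the $j$th term of $\EE[Ye^{\ii Y}]$ by parts $n$ times in
the direction $v_j$, the variance of $Y$ emerges from a sum of the form
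\begin{equation}
  \frac1N\sum_{i,j}w_iw_j\,U_{ij}^n\,h(u_j)\,g^{(n)}(u_i).
\end{equation}
For bounded $h$ and $g^{(n)}$, the terms with $i\ne j$ have total absolute value
$\order{N^{1-n/2}}$ under (H1) and (H2). With the usual choice $n=1$, one must
prove that this double sum concentrates, and its variance involves four-point
correlations. With $n=3$, the off-diagonal terms can be discarded, and the
diagonal obeys the law of large numbers.

\paragraph*{Relation to the original statement.} Ref.~\cite{GMKZ} imposes (H3)
``with the $q$ and $p$ distinct''. Taken literally, this allows every list of
indices with $p\ne q$. More naturally, it excludes lists with repeated indices.
Call a list $(k_1,\dots,k_p;r_1,\dots,r_q)$ \emph{even} if every upper index and
every lower index occurs an even number of times. For such a list, $S$ is a sum
of squares and no cancellation is possible. The next result settles both
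readings.

\begin{corollary}
  \label{cor:original}
  Assume (H1) and (H2).
  \begin{enumerate}
  \item[(i)] If $d=0$, the GEP holds, however (H3) is read.
  \item[(ii)] If (H3) holds for all lists with $p\ne q$, the GEP holds for every
    $f$.
  \item[(iii)] For every $f$ with $d\ne0$, the GEP can fail even when (H3) holds
    for all lists that are not even, and hence for all lists of distinct
    indices.
  \end{enumerate}
\end{corollary}

\begin{proof}
  Part (i) is contained in the theorem. For (ii), $U_{ii}=1$ implies
  $D^{-1}\sum_rF_{ir}^4\ge1$, so that
  $\sqrt N\,W^{kk}\le D^{-1}\sum_rS^{kk}_{rrrr}=\order1$. By
  Lemma~\ref{lem:pairs}(a), $\tr(A^kA^k)\le LW^{kk}\to0$, which gives
  Eq.~\eqref{eq:criterion}. Part (iii) follows from
  Proposition~\ref{prop:counter} below.
\end{proof}

The literal reading thus gives a true statement, but forces $W\to0$. Under the
natural reading, Eq.~\eqref{eq:criterion} is exactly the hypothesis that must be
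added when $d\ne0$. The covariance calculation of Ref.~\cite{GMKZ} expands
$\EE[f(u_i)f(u_j)]$ to first order in $U_{ij}$. The next term, $2d^2U_{ij}^2$,
is small for each pair, but summing it over all pairs gives the correction in
Eq.~\eqref{eq:cov}. The choice $f=\mathrm{sgn}$ used in the experiments of that
paper has $d=0$ and is unaffected.

\paragraph*{Unbounded test functions.} When the GEP holds, second moments
converge along with the laws on any subsequence on which $\Phi$ converges. The
squared fields are therefore uniformly integrable, and Eq.~\eqref{eq:gep}
extends to continuous test functions of at most quadratic growth. This is the
form needed to compute a mean-squared test error.

\section{Examples of feature matrices}
\label{sec:examples}

\subsection{Orthogonal and random features}

If $U$ is the identity, as for a Hadamard matrix, then $\Delta=0$ and
$\|A^k\|=\|w^k\|_\infty/\sqrt N$. The GEP then holds for every $f$ under (A2).
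For random features, it is enough that the average weight be small.

\begin{proposition}
  \label{prop:random}
  Let $v_1,\dots,v_N$ be independent and uniform on the unit sphere of $\RR^D$,
  with $D/N\to\delta\in(0,\infty)$. There are sets $\mathcal F_N$ of feature
  matrices, of probability tending to one, such that for any sequence
  $F\in\mathcal F_N$, the GEP holds for every $f$ and all weights satisfying
  (A2) and $\sum_iw_i^k=o(N)$. The weights may depend on $F$.
\end{proposition}

\subsection{Balanced features with a non-Gaussian field}

\begin{proposition}
  \label{prop:counter}
  There is a sequence of models with $K=1$, $N=2D$ and $w_i=\pm1$ that satisfies
  (H1), (H2), and (H3) for all lists that are not even, and in which
  $\tilde\lambda$ has no Gaussian limit point in law whenever $d\ne0$. For
  $f(u)=u^2$ one has $Q=2$, while $\tilde\lambda$ converges in law to
  $(\xi^2-1)/\sqrt2$ with $\xi\sim\mathcal N(0,1)$.
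\end{proposition}

The teacher plays no role in this example, and one may take $\tilde w=0$ to meet
any balance condition on it. Both propositions are proved in
Appendix~\ref{app:examples}.

\section{Concluding perspectives}

The Hermite components of $f$ play three different roles. The linear one is
Gaussian from the start. Those of degree three and higher become independent
Gaussian noise as soon as the features are nearly orthogonal and the weights are
spread out. Only the quadratic one is sensitive to the alignment between weights
and features. In particular, no tensor $S$ with more than two lower indices is
needed to decide whether the GEP holds.

\paragraph*{Trained weights.} Like the original property, our theorem concerns
given weights and a fresh sample. To use it along a trajectory of stochastic
gradient descent, one must still show that training preserves (A2) and, if
$d\ne0$, Eq.~\eqref{eq:criterion}.

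\paragraph*{Deeper generators.} Our integration by parts relies on each input
component depending on a single direction in latent space. We do not know
whether it has an analogue for the multi-layer generators of Ref.~\cite{GET}.

\appendix

\section{Proof of the Gaussian Equivalence Property}
\label{app:proof}

We assume (A1) throughout this appendix. Let $\cH_n$ be the space of functions
in $L^2(\gamma)$ that are orthogonal to all polynomials of degree less than $n$.
For a function of $C$, let $\partial_j=v_j\cdot\nabla$ be the derivative in the
direction $v_j$, so that $\partial_ju_i=U_{ij}$. The letter $Z$ always denotes a
polynomial
\begin{equation}
  \label{eq:Z}
  Z=\theta\cdot C+C\cdot BC-\tr B,\qquad B=B^\top,\qquad
  \Var Z=|\theta|^2+2\tr B^2=\order1 .
\end{equation}

\subsection{Auxiliary lemmas}

\begin{lemma}[Pair correlations]
  \label{lem:pairs}
  Let $y\in\RR^N$.
  \begin{enumerate}
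  \item[(a)] The matrix with entries $U_{ij}^2$ has operator norm at most $L$.
    Hence $\sum_{i\ne j}|y_iy_j|\,|U_{ij}|^3\le\varepsilon L|y|^2$.
  \item[(b)] For every symmetric matrix $P$,
    $\ \sum_j(v_j\cdot Pv_j)^2\le L\tr P^2$.
  \item[(c)] If $\psi\in\cH_n$, then
    $|\EE[\psi(u_i)\psi(u_j)]|\le\langle\psi^2\rangle|U_{ij}|^n$. Hence
    $\EE\big(\sum_iy_i\psi(u_i)\big)^2\le L\langle\psi^2\rangle|y|^2$ for
    $\psi\in\cH_2$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  (a) The norm of a symmetric matrix is at most its largest absolute row sum.

  (b) Put $z_j=v_j\cdot Pv_j$. By Cauchy--Schwarz and (a),
  \[
    |z|^2=\tr\Big(P\sum_jz_jv_jv_j^\top\Big)
    \le(\tr P^2)^{1/2}\Big(\sum_{i,j}z_iz_jU_{ij}^2\Big)^{1/2}
    \le(L\tr P^2)^{1/2}|z| .
  \]

  (c) The Hermite polynomials, defined by $e^{su-s^2/2}=\sum_qH_q(u)s^q/q!$,
  form an orthogonal basis of $L^2(\gamma)$. Comparing coefficients in
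  $\EE[e^{su_i-s^2/2}e^{tu_j-t^2/2}]=e^{stU_{ij}}$ gives the classical formula
  $\EE[H_p(u_i)H_q(u_j)]=\delta_{pq}\,q!\,U_{ij}^q$. For
  $\psi=\sum_{q\ge n}\psi_qH_q$ we get
  $\EE[\psi(u_i)\psi(u_j)]=\sum_{q\ge n}q!\,\psi_q^2U_{ij}^q$. This proves the
  first claim, and the second follows from (a).
\end{proof}

\begin{lemma}[Integration by parts]
  \label{lem:ibp}
  The functions $g=-(h\gamma)'''/\gamma$ with $h\in C_c^\infty(\RR)$ form a
  dense subspace of $\cH_3$. Each of them lies in $C_c^\infty(\RR)$ and
  satisfies
  \begin{equation}
    \label{eq:ibp}
    \langle hg'''\rangle=\langle g^2\rangle,\qquad
    \EE[g(u_j)\Psi(C)]=\EE[h(u_j)\,\partial_j^3\Psi(C)]
  \end{equation}
  for every smooth $\Psi$ whose derivatives have polynomial growth.
\end{lemma}

\begin{proof}
  Three integrations by parts give
  $\langle g\psi\rangle=\langle h\psi'''\rangle$ for smooth $\psi$. Thus
  $g\in\cH_3$, and $\psi=g$ gives the first identity. For the second, write
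  $C=u_jv_j+C^\perp$, where $C^\perp$ is independent of $u_j$, and condition on
  $C^\perp$. Finally, $h\gamma$ ranges over all of $C_c^\infty(\RR)$. If
  $\psi\in L^2(\gamma)$ is orthogonal to every such $g$, then $\psi'''=0$ as a
  distribution, so $\psi$ is a polynomial of degree at most two. This proves
  density.
\end{proof}

The last lemma is a standard computation, and is needed only when $d\ne0$.

\begin{lemma}[Quadratic polynomials]
  \label{lem:quad}
  Let $Z$ be as in Eq.~\eqref{eq:Z} and let $V=V_N$ be a bounded real sequence.
  Then $\EE e^{\ii tZ}-e^{-t^2V/2}\to0$ for all real $t$ if and only if
  $\|B\|\to0$ and $\Var Z-V\to0$.
\end{lemma}

\begin{proof}
  Rotate coordinates so that $B$ is diagonal, with entries $\beta_r$. The
  Gaussian integral factorises:
  \begin{equation}
    \label{eq:cf}
    \EE e^{\ii tZ}=\exp\sum_r\left[-\ii t\beta_r-\frac12\log(1-2\ii t\beta_r)
      -\frac{t^2\theta_r^2}{2(1-2\ii t\beta_r)}\right].
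  \end{equation}
  If $\|B\|\to0$, Taylor's formula shows that the exponent is
  $-\frac12t^2\Var Z+\order{\|B\|}$, and the stated convergence is then
  equivalent to $\Var Z-V\to0$. It remains to show that the convergence forces
  $\|B\|\to0$. It implies that for each $t>0$,
  \[
    J(t)\equiv-\frac2{t^2}\log|\EE e^{\ii tZ}|
    =\sum_r\left[\frac{\log(1+4t^2\beta_r^2)}{2t^2}
      +\frac{\theta_r^2}{1+4t^2\beta_r^2}\right]=V+o(1).
  \]
  Both terms in the bracket are non-increasing in $t$. Keeping only the first,
  for an eigenvalue of modulus $\beta=\|B\|$, gives
  \[
    o(1)=J(\tfrac12)-J(1)\ge\frac12\log\frac{(1+\beta^2)^4}{1+4\beta^2}
    \ge\frac12\log\Big(1+\frac{6\beta^4}{1+4\beta^2}\Big),
  \]
  so $\beta\to0$.
\end{proof}

\subsection{The higher Hermite components are independent Gaussian noise}

\begin{proposition}
  \label{prop:core}
  Fix $g\in\cH_3$. Let $x\in\RR^N$ satisfy $|x|=\order1$ and $\|x\|_\infty\to0$,
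  and put $Y=\sum_ix_ig(u_i)$ and $s^2=\langle g^2\rangle|x|^2$. For every $Z$
  as in Eq.~\eqref{eq:Z},
  \begin{equation}
    \label{eq:core}
    \EE e^{\ii(Z+Y)}=e^{-s^2/2}\,\EE e^{\ii Z}+o(1).
  \end{equation}
\end{proposition}

\begin{proof}
  By Lemma~\ref{lem:pairs}(c), replacing $g$ by $\bar g\in\cH_3$ changes the
  left-hand side by at most $\sqrt L\,|x|\langle(g-\bar g)^2\rangle^{1/2}$. The
  factor $e^{-s^2/2}$ is also continuous in $g$, uniformly in $N$. We may
  therefore take $g$ and $h$ as in Lemma~\ref{lem:ibp}, so that they and all
  their derivatives are bounded.

  For $t\in[0,1]$, let $X=Z+tY$ and $\phi(t)=\EE e^{\ii X}$. By
  Eq.~\eqref{eq:ibp}, and because $\partial_j^3Z=0$,
  \begin{equation}
    \label{eq:main}
    \phi'(t)=\ii\sum_jx_j\,\EE\big[h(u_j)\,\partial_j^3e^{\ii X}\big]
    =\EE\Big[e^{\ii X}\sum_jx_jh(u_j)
    \Big(-t\,\partial_j^3Y-3\ii\,\partial_jX\,\partial_j^2X
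    +(\partial_jX)^3\Big)\Big].
  \end{equation}
  We estimate the right-hand side uniformly in $t$, using
  \begin{equation}
    \label{eq:dY}
    \partial_j^nY=\sum_ix_iU_{ij}^n\,g^{(n)}(u_i)
    \qquad\text{and}\qquad
    \|x\|_4^4\le\|x\|_\infty^2|x|^2\to0 .
  \end{equation}

  \emph{The third derivative.} By Lemma~\ref{lem:pairs}(a),
  \[
    \sum_jx_jh(u_j)\,\partial_j^3Y=\sum_jx_j^2\,(hg''')(u_j)+\order\varepsilon .
  \]
  The sum on the right has mean $s^2$, by Eq.~\eqref{eq:ibp}. Its variance is
  $\order{\|x\|_4^4+\varepsilon}$, by Lemma~\ref{lem:pairs}(c) applied to
  $hg'''-\langle g^2\rangle\in\cH_1$. So the first term of Eq.~\eqref{eq:main}
  contributes $-ts^2\phi(t)+o(1)$.

  \emph{The lower derivatives.} We claim that
  \begin{equation}
    \label{eq:claim}
    \EE\sum_j(\partial_j^2X)^2=\order1,\qquad
    \EE\sum_j(\partial_jX)^4=\order1 .
  \end{equation}
  It suffices to check this for $Z$ and $Y$ separately. For $Z$,
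  Lemma~\ref{lem:pairs}(b) with $P=2B$ and with $P=\nabla Z\,\nabla Z^\top$
  gives
  \[
    \sum_j(\partial_j^2Z)^2\le4L\tr B^2,\qquad
    \sum_j(\partial_jZ)^4\le L|\nabla Z|^4 .
  \]
  The vector $\nabla Z=\theta+2BC$ is Gaussian, so
  $\EE|\nabla Z|^4\le3(\EE|\nabla Z|^2)^2=3(|\theta|^2+4\tr B^2)^2=\order1$.

  For $Y$, Eq.~\eqref{eq:dY} and Lemma~\ref{lem:pairs}(a) give
  $\sum_j(\partial_j^2Y)^2\le L^2\|g''\|_\infty^2|x|^2$. Next, $g'\in\cH_2$,
  since $\langle g'\rangle=\langle ug\rangle=0$ and
  $\langle ug'\rangle=\langle(u^2-1)g\rangle=0$. Cauchy--Schwarz and
  Lemma~\ref{lem:pairs}(c) give, respectively,
  \[
    (\partial_jY)^2\le L\|g'\|_\infty^2|x|^2,\qquad
    \sum_j\EE(\partial_jY)^2\le L\langle g'^2\rangle\sum_{i,j}x_i^2U_{ij}^2
    \le L^2\langle g'^2\rangle|x|^2 .
  \]
  The product of these two bounds dominates $\EE\sum_j(\partial_jY)^4$, which
  proves Eq.~\eqref{eq:claim}. H\"older's inequality for $\EE\sum_j$, with
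  exponents $(4,4,2)$ and $(4,4/3)$, now shows that the last two terms of
  Eq.~\eqref{eq:main} contribute $\order{\|x\|_4}$.

  Altogether, $\phi'(t)=-ts^2\phi(t)+o(1)$ uniformly on $[0,1]$. As $s$ is
  bounded, $(e^{s^2t^2/2}\phi(t))'=o(1)$, and integrating from $0$ to $1$ gives
  Eq.~\eqref{eq:core}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gep}}

The means are immediate, since each $u_i$ is standard normal. Write
\begin{equation}
  f(u)=a+bu+d(u^2-1)+g(u),\qquad g\in\cH_3,\qquad
  \langle g^2\rangle=c-a^2-b^2-2d^2 .
\end{equation}
Fix $\alpha\in\RR^K$ and $\tilde\alpha\in\RR^M$. Then
$\alpha\cdot\tilde\lambda+\tilde\alpha\cdot\nu=Z+Y$, with
\begin{equation}
  x=\frac1{\sqrt N}\sum_k\alpha_kw^k,\qquad
  \theta_r=\frac1{\sqrt D}\Big(b\sum_k\alpha_kS_r^k
  +\sum_m\tilde\alpha_m\tilde w_r^m\Big),\qquad
  B=d\sum_k\alpha_kA^k .
\end{equation}
By (A2), $|x|$ and $|\theta|$ are bounded and $\|x\|_\infty\to0$. By
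Lemma~\ref{lem:pairs}(a),
$\tr B^2=d^2\sum_{i,j}x_ix_jU_{ij}^2\le d^2L|x|^2$. Set
$s^2=\langle g^2\rangle|x|^2$ and $V=|\theta|^2+2d^2|x|^2$. The definitions of
$\Phi$ and $\Delta$ give
\begin{equation}
  \label{eq:variances}
  (\alpha,\tilde\alpha)\cdot\Phi\,(\alpha,\tilde\alpha)=V+s^2,\qquad
  \Var Z=V+2d^2\,\alpha\cdot\Delta\alpha .
\end{equation}

\paragraph*{Covariances.} Given the component of $C$ orthogonal to $v_j$, the
variable $Z$ is a polynomial of degree at most two in $u_j$. Hence
$\EE[g(u_j)Z]=0$ and $\EE[YZ]=0$. Lemma~\ref{lem:pairs}(a) and~(c) give
$\Var Y=s^2+\order\varepsilon$, with an error that does not involve
$\tilde\alpha$. Adding the two variances and polarising yields
Eq.~\eqref{eq:cov}.

\paragraph*{Joint law.} Both sides of Eq.~\eqref{eq:gep} have bounded second
moments and are therefore tight. By passing to convergent subsequences, we see
that Eq.~\eqref{eq:gep} holds if and only if the difference of their
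characteristic functions tends to zero pointwise. At the point
$t(\alpha,\tilde\alpha)$, Proposition~\ref{prop:core} applied to $tZ$ and $tx$
shows that this difference is
\begin{equation}
  \EE e^{\ii t(Z+Y)}-e^{-t^2(V+s^2)/2}
  =e^{-t^2s^2/2}\big(\EE e^{\ii tZ}-e^{-t^2V/2}\big)+o(1).
\end{equation}
If $d=0$, then $Z$ has the law $\mathcal N(0,V)$ and the bracket vanishes. If
$d\ne0$, Lemma~\ref{lem:quad} and Eq.~\eqref{eq:variances} show that the bracket
tends to zero for all $t$ if and only if $\|\sum_k\alpha_kA^k\|\to0$ and
$\alpha\cdot\Delta\alpha\to0$. Requiring this for all $\alpha$ is equivalent to
Eq.~\eqref{eq:criterion}. Whenever Eq.~\eqref{eq:gep} holds we thus have
$d^2\Delta\to0$, and the covariance is $\Phi+o(1)$ by Eq.~\eqref{eq:cov}. \qed

\section{Details on the examples of Sec.~\ref{sec:examples}}
\label{app:examples}

\subsection{Proof of Proposition~\ref{prop:random}}

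An $N\times D$ matrix with independent, centred, isotropic rows of bounded
sub-Gaussian norm has operator norm $\order{\sqrt N+\sqrt D}$ with probability
tending to one~\cite[Theorem~4.6.1]{Vershynin}. This applies to $F$. So there is
a constant $L_0$ such that $\|U\|\le L_0$ with probability tending to one.

Let $\Xi_{ij}=U_{ij}^2-1/D$ for $i\ne j$, and $\Xi_{ii}=0$. We bound $\|\Xi\|$
through $\tr\Xi^4$, as in El Karoui's work on kernel matrices~\cite{EK}. The
moments of the uniform distribution on the sphere give
$\EE\Xi_{12}^4=\order{D^{-4}}$ and, for distinct $i,j,l$,
\[
  \EE[\Xi_{ij}\Xi_{jl}\mid v_i,v_l]=\frac{1+2U_{il}^2}{D(D+2)}-\frac1{D^2}
  =\frac{2\,\Xi_{il}}{D(D+2)} .
\]
For $i\ne l$, the terms of $(\Xi^2)_{il}=\sum_j\Xi_{ij}\Xi_{jl}$ are independent
given $v_i$ and $v_l$. This entry therefore has second moment
$\order{ND^{-4}+N^2D^{-6}}$. Each diagonal entry of $\Xi^2$ has second moment
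$\order{N^2D^{-4}}$. Summing, $\EE\tr\Xi^4=\order{1/N}$. By Markov's inequality,
the set $\mathcal F_N=\{\|U\|\le L_0,\ \|\Xi\|\le N^{-1/8}\}$ has probability
tending to one.

On $\mathcal F_N$ we have $\sum_jU_{ij}^2\le L_0^2$ and
$\varepsilon^2\le\|\Xi\|+1/D$, so (A1) holds. Moreover,
\[
  \|A^k\|\le\frac{\|w^k\|_\infty}{\sqrt N}\|U\|\to0,\qquad
  \Delta^{k\ell}=\frac{w^k\cdot\Xi w^\ell}N
  +\frac{(\sum_iw_i^k)(\sum_jw_j^\ell)}{ND}-\frac{W^{k\ell}}D\to0 ,
\]
and Theorem~\ref{thm:gep} applies. \qed

\subsection{Proof of Proposition~\ref{prop:counter}}

Let $D$ run through the odd primes, and let $\chi$ be the Legendre symbol modulo
$D$. We use the elementary identities $\sum_r\chi(r)=0$ and
$\sum_r\chi(i+r)\chi(j+r)=D\delta_{ij}-1$. We also use Weil's
bound~\cite[Theorem~5.41]{LN}: if a monic polynomial $P$ over $\mathbb F_D$ of
degree $n\ge1$ is not a square, then $|\sum_z\chi(P(z))|\le(n-1)\sqrt D$.

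\paragraph*{Construction.} Choose a non-square $\omega\in\mathbb F_D$. For
$i,r\in\mathbb F_D$, put
\[
  \sigma_i=\chi(i^2-\omega)\in\{\pm1\},\qquad G_{ir}=\kappa\,\chi(i+r),\qquad
  \kappa^2=\frac D{D-1},\qquad\tau=D^{-1/4}.
\]
Let $\mathbf e=(1,\dots,1)/\sqrt D$. The matrix $G$ is symmetric, with
$G\mathbf e=0$ and $G^2=\kappa^2D(I-\mathbf e\mathbf e^\top)$. Let $F$ consist
of two blocks of $D$ rows,
\begin{equation}
  F^+_{ir}=\sqrt{1-\tau^2}\,G_{ir}+\tau\sigma_i,\qquad F^-_{ir}=G_{ir}\sigma_r ,
\end{equation}
and let the weights be $+1$ on the first block and $-1$ on the second. All
entries are bounded, and every row has squared norm $D$.

Two distinct rows of $F^+$ have inner product
$-(1-\tau^2)\kappa^2\pm\tau^2D=\order{\sqrt D}$, and two distinct rows of $F^-$
have inner product $-\kappa^2$. The inner product of a row of $F^+$ with a row
of $F^-$ is a combination, with bounded coefficients, of
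$\sum_r\chi(i+r)\chi(j+r)\sigma_r$ and $\sum_r\chi(j+r)\sigma_r$. Both are
$\order{\sqrt D}$ by Weil's bound, because the irreducible factor $z^2-\omega$
occurs exactly once. This proves (H2).

\paragraph*{Balance.} Fix $p$ and $q$, and let
$\Lambda=\sum_iG_{ir_1}\cdots G_{ir_q}$, which is $\order D$. Expand
$\sum_iF^+_{ir_1}\cdots F^+_{ir_q}$ according to the number of factors
$\tau\sigma_i$. The term with none is
$(1-\tau^2)^{q/2}\Lambda=\Lambda+\order{\tau^2D}$. The terms with one are
$\order{\tau\sqrt D}$ by Weil's bound, and those with two or more are
$\order{\tau^2D}$. Since $\tau^2D=\sqrt D$, adding the second block gives
\begin{equation}
  \sqrt N\,S^{1\dots1}_{r_1\dots r_q}
  =\big(1+(-1)^p\sigma_{r_1}\cdots\sigma_{r_q}\big)\Lambda+\order{\sqrt D}.
\end{equation}
If some lower index occurs an odd number of times, then
$\Lambda=\order{\sqrt D}$ by Weil's bound. If none does and $p$ is odd, the
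prefactor vanishes. So (H3) holds for every list that is not even. In particular
$\Sigma=\order1$, which completes (H1).

\paragraph*{Failure of Gaussianity.} We have $F^+\mathbf e=\tau\sqrt D\,\sigma$
and $|F^-\mathbf e|^2\le\|G\|^2=\kappa^2D$. Therefore
\[
  \mathbf e\cdot A^1\mathbf e
  =\frac{|F^+\mathbf e|^2-|F^-\mathbf e|^2}{D\sqrt{2D}}\to\frac1{\sqrt2}.
\]
If $\tilde\lambda$ had a Gaussian limit along a subsequence, that limit would be
centred, since the second moments are bounded. Proposition~\ref{prop:core} and
Lemma~\ref{lem:quad} would then give $d\,\|A^1\|\to0$ along the subsequence,
which is impossible for $d\ne0$.

For $f(u)=u^2$, the limit can be computed without the theorem. Here $a=1$, $b=0$,
$c=3$ and $W=1$, so $Q=2$. With $\xi=\mathbf e\cdot C$, the formula for $G^2$
gives
\[
  |F^+C|^2=(1-\tau^2)\kappa^2D|C|^2+D^{3/2}\xi^2+\order{D^{5/4}},\qquad
  |F^-C|^2=\kappa^2D|C|^2+\order D,
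\]
where the errors are bounded in probability at the indicated order. As
$\sum_iw_i=0$ and $|C|^2/D\to1$ in probability,
\[
  \tilde\lambda=\frac{|F^+C|^2-|F^-C|^2}{D\sqrt{2D}}
  =\frac{\xi^2-1}{\sqrt2}+o(1)
\]
in probability. \qed

\begin{thebibliography}{99}

\bibitem{GMKZ} S.~Goldt, M.~M\'ezard, F.~Krzakala and L.~Zdeborov\'a, Modelling
  the influence of data structure on learning in neural networks: the hidden
  manifold model, Phys. Rev. X \textbf{10}, 041044 (2020), arXiv:1909.11500.

\bibitem{MM} S.~Mei and A.~Montanari, The generalization error of random
  features regression: precise asymptotics and double descent curve,
  arXiv:1908.05355.

\bibitem{Gerace} F.~Gerace, B.~Loureiro, F.~Krzakala, M.~M\'ezard and
  L.~Zdeborov\'a, Generalisation error in learning with random features and the
  hidden manifold model, J. Stat. Mech. (2021) 124013, arXiv:2002.09339.

\bibitem{GET} S.~Goldt, B.~Loureiro, G.~Reeves, F.~Krzakala, M.~M\'ezard and
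  L.~Zdeborov\'a, The Gaussian equivalence of generative models for learning
  with shallow neural networks, Proc. Mach. Learn. Res. \textbf{145}, 426
  (2022), arXiv:2006.14709.

\bibitem{HL} H.~Hu and Y.~M.~Lu, Universality laws for high-dimensional learning
  with random features, IEEE Trans. Inf. Theory \textbf{69}, 1932 (2023),
  arXiv:2009.07669.

\bibitem{MS} A.~Montanari and B.~Saeed, Universality of empirical risk
  minimization, arXiv:2202.08832.

\bibitem{Dandi} Y.~Dandi, L.~Stephan, F.~Krzakala, B.~Loureiro and
  L.~Zdeborov\'a, Universality laws for Gaussian mixtures in generalized linear
  models, arXiv:2302.08933.

\bibitem{Wen} G.~G.~Wen, H.~Hu, Y.~M.~Lu, Z.~Fan and T.~Misiakiewicz, When does
  Gaussian equivalence fail and how to fix it: non-universal behavior of random
  features with quadratic scaling, arXiv:2512.03325.

\bibitem{NP} D.~Nualart and G.~Peccati, Central limit theorems for sequences of
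  multiple stochastic integrals, Ann. Probab. \textbf{33}, 177 (2005).

\bibitem{NN} I.~Nourdin and D.~Nualart, Central limit theorems for multiple
  Skorohod integrals, J. Theoret. Probab. \textbf{23}, 39 (2010),
  arXiv:0707.3448.

\bibitem{HN} D.~Harnett and D.~Nualart, Weak convergence of the Stratonovich
  integral with respect to a class of Gaussian processes, arXiv:1109.3110.

\bibitem{BM} P.~Breuer and P.~Major, Central limit theorems for non-linear
  functionals of Gaussian fields, J. Multivariate Anal. \textbf{13}, 425 (1983).

\bibitem{BS} J.-M.~Bardet and D.~Surgailis, Moment bounds and central limit
  theorems for Gaussian subordinated arrays, arXiv:1104.4732.

\bibitem{Vershynin} R.~Vershynin, \emph{High-Dimensional Probability} (Cambridge
  University Press, 2018).

\bibitem{EK} N.~El~Karoui, The spectrum of kernel random matrices, Ann. Statist.
  \textbf{38}, 1 (2010).

\bibitem{LN} R.~Lidl and H.~Niederreiter, \emph{Finite Fields}, 2nd ed.
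  (Cambridge University Press, 1997).

\end{thebibliography}

\end{document}
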